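# How Many Observations Remove the Optimization Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg, Papanicolaou and Shkolnik showed that two observations of a large one-factor market suffice to remove the optimization bias of a minimum variance portfolio, provided exposures are constant and specific returns are serially uncorrelated. We determine how many observations are needed without these restrictions. The market has a known number $q$ of latent factors, whose returns have a joint density, and $p\uparrow\infty$ independent, identically distributed securities with finite fourth moments and nonzero mean exposure. If exposures are constant with nonsingular covariance, and specific returns are stationary with unknown autocovariance, the answer is $2$ for $q=1$ and exactly $q+\min\{k:k(k+1)/2>q\}$ for $q\ge2$. If exposures also follow an unknown stationary process, the answer is $(1+o(1))q^2$, once a null set of dynamics is excluded. In both cases the portfolio variance has the optimal order $1/p$ in probability, and the lower bounds apply to all portfolio rules. Finally, $4(q+1)^5$ observations drive the variance to zero under all stationary dynamics whose exposure autocovariances at lags $1,\dots,2q$ are nonsingular.

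## 1. Introduction

A large minimum variance portfolio works by cancelling its exposures to common factors. When those exposures are estimated by principal components from a short history, the cancellation fails. The optimizer forecasts a variance of order $1/p$, while the true variance stays bounded away from zero. Goldberg, Papanicolaou & Shkolnik (2022), henceforth GPS, named the residual exposure the *optimization bias*. They showed that two observations are enough to remove it as $p\uparrow\infty$, although no individual beta can be estimated.

Their market has no dynamics of its own: exposures never change, and specific returns are white noise. These assumptions matter, since a residual exposure of any fixed size eventually dominates a variance of order $1/p$. Moreover, changing exposures are a main reason for using a short history in the first place. Is hedging from a fixed sample an artifact of the static model?

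We show that it is not, and we find the price of the dynamics, measured in observations.

### 1.1. Our contributions

Under the assumptions of Section 2.2, the number of observations is as follows.

| Exposures | Specific returns | Observations |
|---|---|---|
| constant | white | $q+1$ suffice (GPS; Gurdogan & Shkolnik 2024) |
| constant, nonsingular covariance | stationary | exactly $n_c(q)=q+\sqrt{2q}+O(1)$ (Theorem 3.1) |
| stationary, outside a null set | stationary | $(1+o(1))q^2$ are necessary and sufficient (Theorem 4.1) |

No parametric form is imposed on the dynamics. Neither factor returns nor security characteristics are observed.

The last row is the main result. With drifting exposures, the systematic part of the data generally has full rank, and no single set of eigenvectors describes the sample. The exposures to be hedged belong to a date that has not yet been observed. Nevertheless, the coefficients of an exact limiting hedge are rational functions of the cross-sectional means and covariances of past returns. Observing the factor returns would not reduce the sample size to first order.

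The excluded null set might contain familiar parametric models. Theorem 4.2 therefore gives a larger fixed sample size that works under an explicit nonsingularity condition.

The results have two limitations. For $q\ge2$ we prove that the rational functions exist but do not exhibit them. Our $1/p$ bounds hold in probability, so they do not address the bound in expectation conjectured by GPS.

### 1.2. Related literature

The GPS correction has been interpreted as James–Stein shrinkage (Shkolnik 2022, Goldberg & Kercheval 2023) and extended to several anchors (Gurdogan & Kercheval 2022). The closest result to ours is Gurdogan & Shkolnik (2024), which removes the optimization bias for $q$ factors with constant exposures and temporally white specific returns. Bernstein et al. (2026) and Seong, Hong & Jung (2026) study eigenvector error, again with constant exposures.

Fixed-sample factor estimation in finance goes back to Connor & Korajczyk (1986). Bai (2003) shows that serial correlation generally makes principal components inconsistent in that setting. Fortin, Gagliardini & Scaillet (2023) allow unequal variances across dates. Blume (1975) documents drift in betas. Methods for drifting exposures typically use a growing sample (Su & Wang 2017; Mikkelsen, Hillebrand & Urga 2019) or observed characteristics (Kelly, Pruitt & Su 2019). Fitting dynamics to cross-sectional autocovariances is standard for earnings panels (MaCurdy 1982).

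Theorem 3.1 is related to the bound of Ledermann (1937) for diagonal noise, and our dimension count is in the tradition of Shapiro (1985) and Bekker & ten Berge (1997). Here the noise is Toeplitz, the mean carries information, and the boundary case must be decided. Also, failure of identification does not by itself rule out a hedge.

The principle that additional generic data turn finite ambiguity into uniqueness appears in tensor decomposition (Massarenti & Mella 2024). Bounding the number of experiments by a parameter count appears in Sontag (2002). We also use the classical Casoratian criterion and shift register sequences (Golomb 1967).

## 2. Problem formulation

### 2.1. The optimization bias

Returns to $p$ securities follow
$$Y_t=B_tX_t+Z_t,\qquad t=1,\dots,n+1.\tag{1}$$
Here $X_t\in\mathbb R^q$ is the factor return, $Z_t\in\mathbb R^p$ is the specific return, and row $i$ of $B_t$ is the exposure $\beta_{it}^\top$.

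Let $\mathrm e\in\mathbb R^p$ be the vector of ones. A *rule* is a sequence, indexed by $p$, of measurable maps from $(Y_1,\dots,Y_n)$ to portfolios $w$ with $\mathrm e^\top w=1$. The portfolio is held on date $n+1$. Following GPS, we evaluate it with the true covariance model $B_{n+1}\Omega B_{n+1}^\top+\gamma_0\mathbf I$, where $\Omega$ is a fixed positive definite factor covariance and $\gamma_0$ is the specific variance. This gives
$$\mathrm V^2=\mathscr E^\top\Omega\,\mathscr E+\gamma_0|w|^2,\qquad \mathscr E=B_{n+1}^\top w.\tag{2}$$
The exposure $\mathscr E$ is the optimization bias, up to normalization. We say that a rule *removes the bias* if $\mathrm V^2\to0$ in probability as $p\uparrow\infty$ with $n$ fixed. Since $\mathrm V^2\ge\gamma_0/p$, the best possible order is $1/p$.

### 2.2. Model and assumptions

**Assumption 2.1.** *The paths $(\beta_{it},Z_{it})_{t\le n+1}$ are i.i.d. across $i$, independent of the factor returns, and have finite fourth moments. For all dates,*
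$$\mathrm E\beta_{it}=\mu\ne0,\qquad \mathrm EZ_{it}=0,\qquad \mathrm{Cov}(\beta_{it},Z_{is})=0,$$
$$\mathrm{Cov}(\beta_{it},\beta_{i,t-h})=D_h,\qquad \mathrm{Cov}(Z_{it},Z_{i,t-h})=\gamma_h,\qquad\gamma_0>0.$$

**Assumption 2.2.** *The vector $X=(X_1,\dots,X_n)$ has a density on $\mathbb R^{nq}$.*

Both assumptions hold throughout. The number $q$ is known, and $\theta=(\mu,(D_h,\gamma_h)_{0\le h\le n})$ is not.

Let $\Theta$ be the open set of $\theta$ for which the paths have a positive definite covariance matrix. Exposures are *constant* if $D_h=D$ for all $h$. Let $\Theta_c$ be the open set of $(\mu,D,\gamma)$ for which $D$ and the covariance matrix of $(Z_{it})_t$ are positive definite. In the *Gaussian market* with parameter $\theta$, the paths are Gaussian and $X$ is standard normal.

The cross-sectional means $\hat m_t$ and covariances $\hat C_{ts}$ of the observed returns converge almost surely to
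$$m_t=\mu^\top X_t,\qquad C_{ts}=X_t^\top D_{t-s}X_s+\gamma_{t-s}\quad(s\le t).\tag{3}$$
We write $\Phi(\theta,X)=(m,C)$. Our portfolios have the form
$$w(a)=\frac1p\Big(\mathrm e-\sum_{s=1}^na_s(Y_s-\hat m_s\mathrm e)\Big),\qquad a\in\mathbb R^n.\tag{4}$$
We call $a$ a *hedge* for $(\theta,X)$ if
$$\sum_{s=1}^na_sD_{n+1-s}X_s=\mu.\tag{5}$$
This says that the limiting exposure of $w(a)$ is zero. The realized return $w(a)^\top Y_{n+1}$ then converges to $-\sum_s a_s\gamma_{n+1-s}$, which involves no randomness from date $n+1$.

A *rational rule* is $w(R(\hat m,\hat C))$, where $R$ is a rational function depending only on $q$ and $n$. We set $R=0$ where its denominator vanishes.

## 3. Serial correlation

Define $n_c(1)=2$ and
$$n_c(q)=q+\min\{k\in\mathbb N:k(k+1)/2>q\},\qquad q\ge2.$$
The first six values are $2,4,6,7,8,10$.

**Theorem 3.1.** *Suppose exposures are constant.*

*(a) If $n\ge n_c(q)$, there is a rational rule for which $\mathrm V^2\to0$ almost surely and $\mathrm V^2=O_{\mathrm P}(1/p)$ in every market with $D$ nonsingular.*

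*(b) If $n<n_c(q)$, every rule fails to remove the bias in the Gaussian markets of a subset of $\Theta_c$ of positive measure.*

All three theorems are proved in Appendix A.

**Remark 3.2.** For $q=1$, the squared dispersion $v=D/\mu^2$ of the betas and a hedge are given by
$$v=\frac{C_{22}-C_{11}}{m_2^2-m_1^2},\qquad a=\Big(0,\frac1{v\,m_2}\Big).\tag{6}$$

**Remark 3.3.** The March 2020 version of GPS suggests, without claiming a theorem, that its assumptions can be relaxed to allow correlation in time. The correction itself must change in that case. Appendix C shows that an arbitrarily small positive autocorrelation leaves the GPS estimator with a nonzero limiting bias.

## 4. Drifting exposures

We now let the matrices $D_h$ vary freely. Each new observation then introduces a new lag, and with it $q^2+1$ new unknown parameters.

**Theorem 4.1.** *There are integers $n_d(q)$ with*
$$n_d(1)=3,\qquad n_d(q)\le2q^2+6q+2,\qquad \lim_{q\uparrow\infty}n_d(q)/q^2=1,$$
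*for which the following hold.*

*(a) If $n\ge n_d(q)$, there is a rational rule for which $\mathrm V^2\to0$ almost surely and $\mathrm V^2=O_{\mathrm P}(1/p)$ in every market with $\theta$ outside a fixed proper algebraic set.*

*(b) If $n\le q^2+q$, every rule fails to remove the bias in the Gaussian market of almost every $\theta\in\Theta$. This remains true for rules that also observe $X$.*

For $q=1$ and $D_1\ne0$, the relevant quantity is the lagged dispersion $v=D_1/\mu^2$. It and a hedge are given by
$$v=\frac{C_{32}-C_{21}}{m_2(m_3-m_1)},\qquad a=\Big(0,0,\frac1{v\,m_3}\Big).\tag{7}$$
Thus one drifting factor requires exactly three observations.

**Theorem 4.2.** *If $n\ge4(q+1)^5$, there is a rule for which $\mathrm V^2\to0$ almost surely in every market with $D_1,\dots,D_{2q}$ nonsingular.*

**Remark 4.3.** When $D_0$ is nonsingular, this covers constant exposures, sufficiently slow drift, and first-order autoregressions with a nonsingular coefficient matrix. Some persistence is needed: if $D_h=0$ for all $h\ge1$, then (5) has no solution.

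**Remark 4.4.** If $X$ is observed and $n=q^2+q+1$, Lemma C.1 shows that (3) determines $D_1,\dots,D_q$ by linear equations. When these are nonsingular, (5) can be solved almost surely. Theorem 4.1(b) is therefore exact for observed factors.

**Remark 4.5.** The rules of this section never use the diagonal of $\hat C$. They tolerate an additional mean-zero noise with arbitrary date-dependent variance, provided it is uncorrelated across dates and with the other terms, and satisfies the independence and moment conditions of Assumption 2.1.

## A. Proofs

Appendix B reduces the theorems to algebra. A rational formula for a hedge gives a rule with the stated rates (Lemma B.1). Conversely, a successful rule forces parameter points with equal moments to share a hedge, outside a null set (Lemma B.2).

### A.1. Proof of Theorem 3.1

Put $k=n-q$ and $d=k(k+1)/2-q$. Let $\mathbf X$ be the $n\times q$ matrix with rows $X_t^\top$. Let $\mathcal T$ be the $n$-dimensional space of symmetric Toeplitz matrices, and let $\pi$ be the quotient map of the symmetric matrices by $\mathcal T$. Then (3) reads
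$$m=\mathbf X\mu,\qquad C=L+\Gamma,\qquad L=\mathbf XD\mathbf X^\top,\quad\Gamma\in\mathcal T.$$
When $\mathbf X$ has rank $q$, the vector $a$ is a hedge if and only if $La=m$.

Let $\mathcal M$ be the complex variety of pairs $(L,m)$ with $L$ symmetric of rank $q$ and $m$ in its range. It is irreducible, and
$$\dim\mathcal M=nq-\frac{q(q-1)}2+q=\frac{n(n+1)}2-d.\tag{8}$$

**Lemma A.1.** *Let $k\ge2$. The triples $(L,L',m)$ with $(L,m),(L',m)\in\mathcal M$ and $L-L'$ a nonzero Toeplitz matrix form a set of dimension at most $\dim\mathcal M-\min(d,1)$.*

*Proof.* We first show that the complex symmetric Toeplitz matrices of rank at most $\rho$ form a cone of dimension at most $\rho$. This is trivial for $\rho=n$. Otherwise, consider the subspace of codimension $\rho$ on which the entries at lags $n-\rho,\dots,n-1$ vanish. A nonzero element of it, with largest nonzero lag $h$, has a nonsingular triangular corner of size $n-h>\rho$. The cone thus meets this subspace only at zero, which gives the bound.

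Write $L=GG^\top$ and $L'=G'G'^\top$ with $n\times q$ factors, each unique up to $O(q,\mathbb C)$. Stratify by
$$u=\operatorname{rank}[G\ G']=q+j,\qquad \rho=\operatorname{rank}(L-L')=u-s,$$
where $0\le j\le k$ and $s\ge0$. The map $[G\ G']^\top:\mathbb C^n\to\mathbb C^{2q}$ pulls the form $\operatorname{diag}(\mathbf I,-\mathbf I)$ back to $T=L-L'$. Its image has a radical of dimension $s$, so $s\le2q-u=q-j$.

The parameters are counted as follows.

- The matrix $T$ contributes at most $u-s$.
- The kernel of the map has codimension $s$ in $\ker T$ and contributes $s(n-u)$.
- The induced injection has a prescribed Gram matrix and contributes $2qu-u(u+1)/2$, because the Gram map is a submersion at injections.
- The vector $m$ lies in both ranges and contributes $2q-u$.

We subtract $q(q-1)$ for the two orthogonal groups. The total falls short of $\dim\mathcal M$ by
$$(q-s)(k-j-1)+\frac{j(j+1)}2.$$
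For $j=k$ this equals $d+s\ge d$. For $1\le j<k$ it is at least $1$. For $j=0$ it equals $\rho(k-1)\ge1$. ∎

*Proof of (a).* For $q=1$ use (6). Let $q\ge2$. By discarding early observations we may take $n=n_c(q)$, so that $d\ge1$ and $k\ge2$.

By Lemma A.1, the map $(L,m)\mapsto(m,\pi L)$ is generically injective on $\mathcal M$. It is therefore birational onto its image. Since it is defined over $\mathbb Q$, there are real polynomials with
$$R_2(m,\pi L)\,L=R_1(m,\pi L)\quad\text{on }\mathcal M,$$
where the scalar $R_2$ does not vanish identically on $\mathcal M$. The variety is invariant under scaling of $m$. Passing to a homogeneous component, we may take $R_2$ homogeneous in $m$.

Fix $D\succ0$ and $\mu\ne0$. As $\mathbf X$ and $c\in\mathbb R$ vary, the pairs $(\mathbf XD\mathbf X^\top,c\mathbf X\mu)$ cover all real points of $\mathcal M$ with $L\succeq0$. These points are Zariski dense. Hence $R_2(m,\pi L)$ is a nonzero polynomial in $\mathbf X$, and it is almost surely nonzero.

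Since $\pi L=\pi C$, we have expressed $L$ rationally in $(m,C)$. Let $I$ be the last $q$ dates. The vector supported on $I$ with $a_I=L_{II}^{-1}m_I$ is almost surely a hedge. Lemma B.1 completes the proof. ∎

For the converse, let $k\ge1$ and consider flags $N\subset W\subset\mathbb R^n$ of dimensions $k$ and $k+1$. Put
$$N\cdot W=\operatorname{span}\{xy^\top+yx^\top:x\in N,\ y\in W\}.$$
Call the flag *regular* if $N\cdot W\cap\mathcal T^\perp=\{0\}$, where orthogonality is in the trace inner product.

**Lemma A.2.** *Suppose $\mathbf X$ has rank $q$, and let $a$ be a hedge. Then $\Phi$ is a submersion at $(\theta,X)\in\Theta_c\times\mathbb R^{nq}$ if and only if the flag $N=\ker L$, $W=N+\mathbb Ra$ is regular. If $d\le0$, regular flags are dense.*

*Proof.* A pair $(\lambda,\Lambda)$, with $\Lambda$ symmetric, annihilates the image of $d\Phi$ exactly when
$$\mathbf X^\top\lambda=0,\qquad\lambda\mu^\top+2\Lambda\mathbf XD=0,\qquad\mathbf X^\top\Lambda\mathbf X=0,\qquad\Lambda\perp\mathcal T.$$
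Since $\mu=D\mathbf X^\top a$, the first three conditions say that $\lambda\in N$ and that $\Lambda+(\lambda a^\top+a\lambda^\top)/2$ has range in $N$. The matrices $\Lambda$ that arise are precisely those of $N\cdot W$, and $\Lambda=0$ forces $\lambda=0$. This proves the first claim.

Regularity is a Zariski open condition, so for the second claim one regular flag suffices. The inequality $d\le0$ means $n\ge k(k+3)/2$. Padding vectors with zeros preserves regularity, so we may assume $n=k(k+3)/2$, that is, $d=0$.

For $k=1$, take $N$ to be the first coordinate axis of $W=\mathbb R^2$. For $k\ge2$, Lemma A.1 shows that $(L,m)\mapsto(m,\pi L)$ has finite generic fibers. By (8) it is dominant. Hence $\Phi$ is dominant, and it is a submersion at generic real points. ∎

*Proof of (b).* It suffices to treat $n=n_c(q)-1$. Let $q\ge2$. Then $k\ge1$, $d\le0$ and $n\ge2k+1$.

Choose a nonsingular $T\in\mathcal T$ with at least $k$ negative and $k+1$ positive eigenvalues. One is obtained by adding a multiple of $\mathbf I$ to the tridiagonal matrix with unit off-diagonals, whose spectrum is simple.

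By Lemma A.2 there is a regular flag such that $T$ is negative definite on $N$ and has a positive direction in $W$. Choose a nonzero $a\in W$ that is $T$-orthogonal to $N$. Choose a $k$-dimensional subspace $N'$ that is $T$-orthogonal to $W$ and on which $T$ is positive definite. We obtain a $T$-orthogonal decomposition
$$\mathbb R^n=N\oplus N'\oplus U,\qquad a\in U.$$
Let $Q$ be a positive definite form on $U$ with $Q-T|_U$ positive definite. Define forms
$$L=0\oplus T|_{N'}\oplus Q,\qquad L'=L-T=(-T|_N)\oplus0\oplus(Q-T|_U).$$
Both are positive semidefinite of rank $q$. The nonzero vector $m=La$ annihilates $N$ and $N'$, so it lies in both ranges.

Take $\Gamma=c\mathbf I$ and $\Gamma'=c\mathbf I+T$ with $c$ large. This gives two points of $\Theta_c\times\mathbb R^{nq}$ with equal moments, with $L-L'$ nonsingular, and with $\Phi$ a submersion at the first. For $q=n=1$, such a pair is obtained directly by trading $D$ against $\gamma_0$ in $C=DX_1^2+\gamma_0$.

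Choose neighborhoods $\mathcal N,\mathcal N'$ of the two points so small that $\Phi$ is a submersion on $\mathcal N$, that $m\neq0$ throughout, and that $L-L'$ is nonsingular on $\mathcal N\times\mathcal N'$. Submersion points are dense because $\Phi$ is polynomial. So $\mathcal N'$ contains a nonempty open set $\mathcal N''$ of submersion points with $\Phi(\mathcal N'')\subset\Phi(\mathcal N)$.

Suppose a rule succeeds for almost every $\theta$, and let $\mathcal G$ be the set given by Lemma B.2. By Fubini's theorem, both $\Phi(\mathcal G\cap\mathcal N)$ and $\Phi(\mathcal G\cap\mathcal N'')$ contain almost every point of the open set $\Phi(\mathcal N'')$. Some point of $\mathcal N$ and some point of $\mathcal N''$ therefore have equal moments and a common hedge $\tilde a$. Then $(L-L')\tilde a=0$, so $\tilde a=0$ and $m=0$. This is a contradiction. ∎

### A.2. Proof of Theorem 4.1

For $q=1$, part (a) follows from (7). Let $q\ge2$ until we reach part (b).

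Write $a(\theta,X)$ for the hedge supported on the last $q$ dates. It is defined whenever the vectors $D_hX_{n+1-h}$, $1\le h\le q$, form a basis. Both this hedge and the moments (3) are invariant under the action of $A\in GL(q)$ by
$$X_t\mapsto AX_t,\qquad D_h\mapsto A^{-\top}D_hA^{-1},\qquad\mu\mapsto A^{-\top}\mu.\tag{9}$$

Fix a number of dates $n_0$ and a set of lags $\mathcal L\subset[1,n_0)$. In the proof of (a), $\theta$ includes only $\mu$ and the lags in $\mathcal L$. Let $\Phi_0$ map $(\theta,X_1,\dots,X_{n_0})$ to the means and to the covariances at these lags. The kernel of $d\Phi_0$ is given by
$$\dot\mu^\top X_t+\mu^\top\dot X_t=0,\tag{10}$$
$$\dot X_t^\top D_hX_{t-h}+X_t^\top D_h\dot X_{t-h}+X_t^\top\dot D_hX_{t-h}+\dot\gamma_h=0,\qquad h\in\mathcal L.\tag{11}$$
It contains the *trivial* directions, which are those induced by (9).

Call $(n_0,\mathcal L)$ *rigid* if $\mathcal L$ contains $1,\dots,q+1$ and at least $q$ other lags, and if at some point the kernel contains only trivial directions. That point need not satisfy any positivity condition.

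**Lemma A.3.** *If $(n_0,\mathcal L)$ is rigid and $n=n_0+q+2$, then $a(\theta,X)$ is a rational function of the means and of the covariances at lags in $\mathcal L$.*

*Proof.* Take a complex point $(\theta,X)$ whose coordinates are algebraically independent over $\mathbb Q$. Use (9) to normalize $[X_1\cdots X_q]=\mathbf I$. The remaining coordinates stay algebraically independent.

Let $E$ be the field generated by the moments in the statement. It suffices to show that every automorphism of $\mathbb C$ fixing $E$ also fixes $a(\theta,X)$, since the entries of $a$ then lie in $E$. Let $(\theta',X')$ be the image of our point under such an automorphism. It has the same moments.

Let $K\subset\mathbb C$ be the algebraic closure of the field generated by the coordinates of $\Phi_0$. By rigidity and the Jacobian criterion, its transcendence degree equals the number of free coordinates of the normalized $(\theta,X_1,\dots,X_{n_0})$. These coordinates therefore lie in $K$. So do their primed counterparts, since the automorphism preserves $K$. The entries of $X_{n_0+1},\dots,X_n$ are algebraically independent over $K$.

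For $t>n_0$, choose $q$ lags $h\ge q+2$ in $\mathcal L$. The vectors $D'_hX'_{t-h}$ have entries in $K$. They form a basis, because the unprimed vectors do. Solving the corresponding equations (3) gives
$$X'_t=A_tX_t+b_t,\qquad A_t,\ b_t\text{ with entries in }K.$$

Substitute this into (3) for $n_0<s<t\le n$, and compare coefficients of $X_s$ and $X_t$. The bilinear terms give
$$D_{t-s}=A_t^\top D'_{t-s}A_s,\tag{12}$$
so every $A_t$ is invertible. The linear terms then give $b_t=0$, and the means give $\mu=A_t^\top\mu'$.

Put $Q_t=A_t^{-1}A_{t+1}$ for $n_0<t<n$. Then
$$Q_t^\top\mu=\mu,\qquad Q_t^\top D_{t-s}Q_s=D_{t-s}.$$
Take $s=n_0+1$ and $t=s+h$ with $1\le h\le q$. We find $Q_sD_h^{-1}\mu=D_h^{-1}\mu$. These $q$ vectors form a basis at our generic point, so $Q_s=\mathbf I$. It follows that every $Q_t=\mathbf I$.

Thus $A_t=A$ does not depend on $t$. Consequently $\mu'=A^{-\top}\mu$ and $D'_hX'_{n+1-h}=A^{-\top}D_hX_{n+1-h}$ for $h\le q$. The two hedges coincide. ∎

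Below, $\epsilon_1,\dots,\epsilon_q$ is the standard basis of $\mathbb R^q$, the vector $\mathbf 1$ is its sum, and superscripts denote coordinates.

**Lemma A.4.** *The pair $n_0=2q^2+5q$, $\mathcal L=\{1,\dots,3q\}$ is rigid.*

*Proof.* Take $X$ with algebraically independent entries and $\mu=\epsilon_1$. For $1\le c\le q$, take
$$D_c=D_{q+c}=\epsilon_c\epsilon_1^\top,\qquad D_{2q+c}=\epsilon_1\epsilon_c^\top.$$
By (10), $\dot X^1_t=-\dot\mu^\top X_t$. Let $h\in\{c,q+c\}$ and $t>2q$. Equation (11) expresses $\dot X_t^c$ as a linear combination, with coefficients independent of $t$, of
$$X_t^i,\qquad X_t^iX_{t-h}^j/X^1_{t-h}\ \ (j\ge2),\qquad1/X^1_{t-h}.$$

Equating the expressions for the two lags gives a relation among $2q^2-q+2$ distinct Laurent monomials. It holds on $2q^2+3q$ consecutive dates. By Lemma C.1, all coefficients of monomials that involve a lag vanish. So $\dot X_t=AX_t$ for $t>2q$ and some matrix $A$.

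Subtract a trivial direction to make these $\dot X_t$ zero. Then (10) gives $\dot\mu=0$. Equation (11) on the $2q^2$ dates $t>5q$, together with Lemma C.1, gives $\dot D_h=0$ and $\dot\gamma_h=0$. Finally, the lag $2q+c$ gives $\dot X^c_t=0$ for $t\le2q$. ∎

**Lemma A.5.** *For large $q$ there is a rigid pair with $n_0=(1+o(1))q^2$.*

*Proof.* Take the word $u_1,\dots,u_M$ and the lags of Lemma C.2. Label the dates $0,\dots,M+1$, and set
$$X_0=X_{M+1}=0,\qquad X_t=\epsilon_{u_t}\ \ (1\le t\le M),\qquad\mu=\mathbf 1.$$
Set $D_h=\epsilon_c\mathbf 1^\top$ for $h\in F_c$, set $D_{g_c}=\mathbf 1\epsilon_c^\top$, and set all other $D_h$ to zero.

On dates $1,\dots,M$, equation (10) shows that $\mathbf 1^\top\dot X_t$ depends only on $u_t$. For $h\in F_c$ and $H<t\le M$, equation (11) then shows that $\dot X_t^c$ depends only on $(u_t,u_{t-h})$. By Lemma C.2(ii), it depends only on $u_t$.

Likewise, the lag $g_c$ shows that $\dot X^c_t$ depends only on $(u_{t+g_c},u_t)$. By Lemma C.2(i), the preceding conclusion extends to $1\le t\le H$. After subtracting a trivial direction, we have $\dot X_t=0$ for $1\le t\le M$. Hence $\dot\mu=0$.

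It remains to treat the two end dates. By (10), $\mathbf 1^\top\dot X_0=0$. For $h\in F_c$, equation (11) at $t=h$ gives $\dot\gamma_h=0$. At $t=M+1$ it then gives $\dot X^c_{M+1}=0$. Thus $\dot X_{M+1}=0$, and (11) at $t=M+1$ gives $\dot\gamma_h=0$ for every $h\in\mathcal L$. The lag $g_c$ at $t=g_c$ gives $\dot X_0^c=0$.

Finally, every pair of letters occurs at every lag in $\mathcal L$, so $\dot D_h=0$. ∎

*Proof of (a).* Let $n_d(q)$ be $q+2$ plus the smaller of the values of $n_0$ supplied by Lemmas A.4 and A.5. Use only the last $n_d(q)$ observations.

By Lemma A.3, a rational function $R(m,C)$ is a hedge wherever a certain nonzero polynomial in $(\theta,X)$ does not vanish. This polynomial is the product of the denominator of $R$ and the determinant that defines $a$. The parameters $\theta$ for which it vanishes identically in $X$ form a proper algebraic set. For all other $\theta$, Assumption 2.2 and Lemma B.1 apply. ∎

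*Proof of (b).* Let $q\ge1$ and $n\le q^2+q$. Fix $X$ with algebraically independent entries. We claim that for each $q\le h\le n$ there is a pair $(\dot D_h,\dot\gamma_h)$ with
$$X_t^\top\dot D_hX_{t-h}+\dot\gamma_h=0\quad(h<t\le n),\qquad\dot D_hX_{n+1-h}\ne0.\tag{13}$$

Introduce a further algebraically independent vector $X_{n+1}$, and replace the last condition by $X_{n+1}^\top\dot D_hX_{n+1-h}=1$. There are now $n+1-h\le q^2+1$ linear equations. If there are at most $q^2$, Lemma C.1 gives a solution with $\dot\gamma_h=0$.

Otherwise the system is square. Expand its determinant along the column of $\dot\gamma_h$. The resulting minors have distinct multidegrees in the vectors $X_t$. The minor that omits the first row is nonzero by Lemma C.1. The determinant is therefore nonzero, which proves the claim.

Suppose a rule succeeds on a set of $\theta$ of positive measure. Take $\mathcal G$ from Lemma B.2. Choose $X$ as above so that its section $\mathcal G_X$ has positive measure, and let $\kappa_h$ be the direction in parameter space given by (13). Translation is continuous in $L^1$. So for small $\eta>0$, a set of $\theta\in\mathcal G_X$ of positive measure has $\theta+\eta\kappa_h\in\mathcal G_X$ for all $q\le h\le n$.

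For each such $\theta$, these points have equal moments, and hence a common hedge $a$. Subtracting their equations (5) gives $a_{n+1-h}=0$ for $h\ge q$. Thus $\mu$ lies in the span of the at most $q-1$ vectors $D_hX_{n+1-h}$ with $1\le h<q$. This holds only on a null set of $\theta$, a contradiction. ∎

### A.3. Proof of Theorem 4.2

For $q=1$ use (7). Let $q\ge2$, and keep in $\theta$ and $\Phi$ only the means and the lags $1,\dots,2q$.

Let $\mathcal U$ be the open set of real $(\theta,X)$ such that every $D_h$ is nonsingular and, for $2q<t\le n+1$, both
$$(D_hX_{t-h})_{1\le h\le q}\qquad\text{and}\qquad(D_hX_{t-h})_{q<h\le2q}$$
are bases. Almost surely, the true point lies in $\mathcal U$ and the entries of $X$ are algebraically independent over $\mathbb Q(\theta)$. We show that every $(\theta',X')\in\mathcal U$ with the same moments has $a(\theta',X')=a(\theta,X)$.

*Step 1: a long run of generic dates.* Let $K_t$ be the field generated by $\theta$, $\theta'$ and all $X_s,X'_s$ with $s\le t$. For $t>2q$, the lags $q+1,\dots,2q$ give
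$$X'_t=A_tX_t+b_t,\qquad A_t,\ b_t\text{ with entries in }K_{t-q-1}.$$
In particular $K_t=K_{t-1}(X_t)$. Call $t$ *free* if this extension has transcendence degree $q$.

The tuple $(\theta',X'_1,\dots,X'_{2q})$ has $\nu=2q^3+2q^2+3q$ coordinates. Over $\mathbb Q(\theta)$, the transcendence degree of $K_{2q}$ is therefore at most $2q^2+\nu$, while that of $K_n$ is at least $nq$. So at most $\nu$ dates after $2q$ are not free. Put $\ell=2q^2+q+2$. Since $n\ge4(q+1)^5\ge2q+(\nu+1)\ell$, there is a run of $\ell$ consecutive free dates.

Let $s<t$ lie in this run, with $h=t-s\le q$. The coefficients $A_s,b_s,A_t,b_t$ lie in $K_{s-1}$, over which the entries of $X_s$ and $X_t$ are algebraically independent. Comparing coefficients as in (12) shows that the $A_t$ are invertible, that $b_t=0$, that $\gamma'_h=\gamma_h$, and that
$$A_t^{-\top}D_h=D'_hA_{t-h}\quad(1\le h\le q),\qquad A_t^{-\top}\mu=\mu'.\tag{14}$$

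*Step 2: extension beyond the run.* Put $\Psi=D_1^{-1}D_2$ and $\Psi'=D_1'^{-1}D'_2$. Lags $1$ and $2$ in (14) show that $A_t=\Psi'A_{t-1}\Psi^{-1}$ within the first $\ell-1$ dates of the run. Redefine $A_t$ at all other dates by this recursion.

The vector $(A_t,A_t^{-\top},1)\in\mathbb R^{2q^2+1}$ evolves by a fixed invertible linear map. The relations (14) are linear conditions on this vector, and they hold on $2q^2+1$ consecutive dates. By the Cayley–Hamilton theorem, they hold on all later dates.

Suppose $X'_s=A_sX_s$ on the $q$ dates before some later $t\le n$. Then (3) and (14) give
$$(X_t-A_t^{-1}X'_t)^\top D_hX_{t-h}=0,\qquad1\le h\le q.$$
So $X'_t=A_tX_t$, and by induction this holds through date $n$. Now (14) at $t=n+1$ shows that the primed equation (5), restricted to the last $q$ dates, is the unprimed one multiplied by $A_{n+1}^{-\top}$. The hedges coincide.

*Step 3: the rule.* Let $\hat\Phi$ be the vector of sample moments. Choose measurably a minimizer $\hat\vartheta\in\mathcal U$ of
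$$p^{1/4}|\Phi(\vartheta)-\hat\Phi|+|\vartheta|+\operatorname{dist}(\vartheta,\mathcal U^c)^{-1}.$$
At the true point, the first term tends to zero almost surely by the Marcinkiewicz–Zygmund strong law. So $\hat\vartheta$ stays in a compact subset of $\mathcal U$, and each of its limit points has the true moments. Since $a$ is continuous on $\mathcal U$, we get $a(\hat\vartheta)\to a(\theta,X)$. Lemma B.1 applies to $w(a(\hat\vartheta))$. ∎

## B. Asymptotic estimates

Let $\mathbf K$ be the $q\times n$ matrix with columns $D_{n+1-s}X_s$, so that (5) reads $\mathbf Ka=\mu$.

**Lemma B.1.** *If $\hat a$ converges almost surely to a hedge $a$, then $w(\hat a)$ has $\mathrm V^2\to0$ almost surely. If also $\hat a-a=O_{\mathrm P}(p^{-1/2})$, then $\mathrm V^2=O_{\mathrm P}(1/p)$. Both conditions hold for $\hat a=R(\hat m,\hat C)$ when $R$ is rational and, almost surely, $R(m,C)$ has a nonzero denominator and is a hedge.*

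*Proof.* By (4),
$$|w(\hat a)|^2=(1+\hat a^\top\hat C\hat a)/p,\qquad\mathscr E=\hat\mu-\hat{\mathbf K}\hat a.$$
Here $\hat\mu$ is the cross-sectional mean of $\beta_{i,n+1}$, and $\hat{\mathbf K}$ is its cross-sectional covariance with $(Y_{i1},\dots,Y_{in})$. Given $X$, the sample moments $(\hat m,\hat C,\hat\mu,\hat{\mathbf K})$ converge to $(m,C,\mu,\mathbf K)$ almost surely, with error $O_{\mathrm P}(p^{-1/2})$. The claims follow from (2) and the smoothness of $R$ near $(m,C)$. ∎

**Lemma B.2.** *Suppose a rule removes the bias in the Gaussian market of every $\theta$ in a measurable subset $\Theta'$ of $\Theta$ or $\Theta_c$ of positive measure. Then there is a set $\mathcal G$ of full measure in $\Theta'\times\mathbb R^{nq}$ such that any finitely many points of $\mathcal G$ with equal moments have a common hedge. If the rule also observes $X$, this holds for points that in addition share $X$.*

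*Proof.* Put $r_p(\theta,x)=\mathrm E_\theta[\min(1,\mathrm V^2)\mid X=x]$. By dominated convergence, $r_p\to0$ in $L^1$ for a probability measure equivalent to Lebesgue measure on $\Theta'\times\mathbb R^{nq}$. Pass to a subsequence that converges almost everywhere, and let $\mathcal G$ be the set where it tends to zero.

At a point of $\mathcal G$, the observed histories $y_i\in\mathbb R^n$ of the securities are i.i.d. $N(m,C)$ with $C\succ0$. Given these histories, the $\beta_{i,n+1}$ are independent, with means $\mu+\mathbf KC^{-1}(y_i-m)$ and covariance at most $D_0$. Define
$$a_w=-C^{-1}\Big(\sum_iw_iy_i-m\Big).$$
Then $\mathscr E-(\mu-\mathbf Ka_w)$ has conditional second moment at most $|w|^2\operatorname{tr}D_0$. Along the subsequence, both $\mathscr E$ and $|w|$ tend to zero in probability. Hence $\mathbf Ka_w\to\mu$ in probability.

The law of $a_w$ depends only on $(m,C)$, and on $X$ if the rule observes it. For finitely many points as in the statement, the stacked vector $(\mu_j)_j$ therefore lies in the closure of the range of the stacked matrix $(\mathbf K_j)_j$. That range is closed, so a common hedge exists. ∎

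## C. Auxiliary calculations

**Lemma C.1** (Casoratian criterion). *Let $f_1,\dots,f_r$ be rational functions over $\mathbb Q$ of indeterminate vectors $(X_t)_{t\in\mathbb Z}$, linearly independent over $\mathbb Q$. Let $\sigma$ be the time shift. Then $\det(\sigma^{i-1}f_j)_{i,j\le r}\ne0$.*

*Proof.* Otherwise some row lies in the span of the preceding rows. That span is then a proper $\sigma$-invariant subspace. Its reduced row echelon form is fixed by $\sigma$. It therefore has entries in $\mathbb Q$, since a shift-invariant rational function is constant. A nonzero vector over $\mathbb Q$ annihilates the subspace, and hence annihilates $(f_1,\dots,f_r)$. This is a contradiction. ∎

**Lemma C.2.** *For large $q$ there are a word $u_1,\dots,u_M$ over $\{1,\dots,q\}$ with $M=(1+o(1))q^2$, an integer $H<M$, a set $\mathcal L\subset[1,H]$ containing $1,\dots,q+1$, and disjoint nonempty subsets $F_1,\dots,F_q,\{g_1\},\dots,\{g_q\}$ of $\mathcal L\cap(q+1,H]$, with the following properties.*

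*(i) For each $h\in\mathcal L$, every ordered pair of letters occurs as $(u_{t+h},u_t)$ with $t>H$.*

*(ii) Fix $c$, and let $f$ be a function on the integers of $(H,M]$. If for each $h\in F_c$ the value $f(t)$ depends only on $(u_t,u_{t-h})$, then it depends only on $u_t$.*

*Proof.* Let $P$ be the least prime above $q$, so that $P/q\to1$. Put
$$J=\lceil\sqrt{6q\log q}\,\rceil,\qquad H=5qJ,\qquad\mathcal L=\{1\le h\le H:(P+1)\nmid h\}.$$
Let $F_c$ consist of $J$ *short* lags from $\mathcal L\cap(qJ+2J(c-1),\,qJ+2Jc]$ and one *long* lag from $\mathcal L\cap(4qJ,5qJ]$. Take the long lags distinct, and take distinct $g_c\in\mathcal L\cap(3qJ,4qJ]$.

Let $\alpha$ generate $\mathbb F_{P^2}^\times$. Let $\varphi:\mathbb F_P\to\{1,\dots,q\}$ map $\mathbb F_P^\times$ onto the alphabet. The word has four consecutive segments:

1. $P^2-1+2H$ letters $u_t=\varphi(\operatorname{Tr}\alpha^t)$;
2. $2qJ$ copies of the letter $1$;
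3. $3qJ$ independent, uniformly random letters;
4. $J$ repetitions of $1,2,\dots,q$, whose positions we call *hubs*.

Its length is $M=P^2-1+16qJ=(1+o(1))q^2$.

For $h\in\mathcal L$ we have $\alpha^h\notin\mathbb F_P$. So $x\mapsto(\operatorname{Tr}(\alpha^hx),\operatorname{Tr}x)$ is a bijection from $\mathbb F_{P^2}$ to $\mathbb F_P^2$. Letting $t$ run over $(H,H+P^2-1]$ proves (i).

For (ii), fix $c$, a letter $u$, and a position $t>H$ that is not a hub. Let $s$ range over the $J$ hubs with letter $u$, and let $h$ range over the short lags in $F_c$. The $J^2$ positions $s-h$ lie in the random segment, and they are distinct once $q\ge2J$. Also $t-h<s-h$. Revealing the letters from left to right gives
$$\mathrm P\big(u_{s-h}\ne u_{t-h}\text{ for all such }s,h\big)=(1-1/q)^{J^2}\le q^{-6}.$$
There are $O(q^4)$ triples $(c,u,t)$, so for large $q$ some word has a match for every triple.

In that word, $f(t)$ equals $f(s)$ for some hub $s$ with $u_s=u_t$. The long lag in $F_c$ carries every hub back into the constant segment. So $f$ agrees on hubs with the same letter, which proves (ii). ∎

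**Justification of Remark 3.3.** Take $q=1$, $n=2$, constant exposures and $\gamma_1>0$. We use the notation of GPS, in which $h$ and $b$ are the sample and population eigenvectors and $z=\mathrm e/\sqrt p$.

The matrix $\mathbf Y^\top\mathbf Y/p$ converges to $(\mathrm E\beta^2)\mathbf X\mathbf X^\top+\Gamma$. Let $\lambda_1>\lambda_2$ be the eigenvalues of this limit, and let $\chi$ be its leading unit eigenvector. Their equations (12), (34) and (35) give
$$\psi_\infty^2=1-\frac{\lambda_2}{\lambda_1},\qquad\langle h,b\rangle_\infty^2=1-\frac{\chi^\top\Gamma\chi}{\lambda_1},\qquad\langle h,z\rangle_\infty=\langle h,b\rangle_\infty\langle b,z\rangle_\infty.$$
By their equation (23), the corrected bias converges to
$$\langle b,z\rangle_\infty\,\frac{\psi_\infty^2-\langle h,b\rangle_\infty^2}{\psi_\infty^2-\langle h,z\rangle_\infty^2}.$$
When $X_1=X_2\ne0$, we have $\chi^\top\Gamma\chi=\gamma_0+\gamma_1$ and $\lambda_2=\gamma_0-\gamma_1$. The numerator of the fraction is then $2\gamma_1/\lambda_1>0$, and the denominator is at least as large. By continuity, the limiting bias is nonzero on an open set of factor returns.
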